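# THE RETENTION GAP BY HAND: WHY CONTACT B EXITS FIRST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ReLU feature resting on an optimal dual contact can lose stationarity during training. This was recently established for a four-point regression problem by validated integration of an eight-dimensional system over 4608 boxes. We give an elementary proof that can be checked by hand. After a diagonal change of variables, the residual solves a heat equation with absorption on a path with four vertices. Its coordinates keep their order until the first exit, which excludes every competing event. A comparison of decay rates forces the exit to occur, and two differential inequalities make it transversal. The proof recovers every conclusion of the original theorem on a box of entrance ratios 24 times as large. It also shows that the competing stationarity margin stays strictly positive.

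## 1 INTRODUCTION

Why should one of two tied optimal features be the first to move? Anonymous (2027) constructed a regression problem with two optimal contacts, $A$ and $B$, and studied gradient flow from a compact family of states resting on them. The main result of that paper, its Theorem 4, states that $B$ loses stationarity first, in finite time and transversally. The only earlier proof we know is the interval computation given there.

A local expansion does not settle the question. The total charge starts at $10^{-4}$ and grows by several orders of magnitude before the event. We therefore look for inequalities that the nonlinear flow preserves, and never need to locate the exit. Our contributions are:

1. **A diffusion form of the resting dynamics.** The two stationarity margins become differences across the end edges of a path, and a logarithmic derivative of the solution obeys a maximum principle (Section 2).

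2. **A proof of the first exit without a computer.** One chain of inequalities, one test function and one pair of barriers replace numerical integration and subdivision (Section 3 and Appendices A–D). We take only definitions from the original paper.

3. **A larger entrance family.** The original certificate covers one of 24 slabs of charge ratios. Our argument covers all 24 at once (Theorem 3).

## 2 THE RESTING DYNAMICS AS A DIFFUSION PROBLEM

### 2.1 THE REDUCED SYSTEM AND ITS MARGINS

The inputs $x_1,\dots,x_4$ are $(1,0),(0,1),(-1,\frac12),(\frac12,-1)$, with labels $(1,0,2,1)$. Let $\Phi$ have rows $\phi_i=(x_i,1)$. Four cohorts of hidden units rest at $\pm u_A$ and $\pm u_B$, where $u_A=(1,4,-1)/\sqrt{18}$ and $u_B=(4,1,-1)/\sqrt{18}$. The theorem concerns the following system for their charges $Q$ and the residual field $\mu$, in physical time $\tau$:

$$\dot Q_B=\sqrt2\,\mu_1Q_B,\quad \dot Q_A=-\sqrt2\,\mu_2Q_A,\quad \dot Q_{-B}=\tfrac3{\sqrt2}\mu_3Q_{-B},\quad \dot Q_{-A}=-\tfrac3{\sqrt2}\mu_4Q_{-A},$$

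$$\dot\mu=-\tfrac14\big(\Phi\Phi^\top+D(Q)\big)\mu,\qquad D(Q)=\operatorname{diag}\big(Q_B,Q_A,\tfrac94Q_{-B},\tfrac94Q_{-A}\big).\tag{1}$$

The *stationarity margins* are $\ell_A=2\mu_2+3\mu_3$ and $\ell_B=-(2\mu_1+3\mu_4)$. The four *secondary margins* are $2\mu_1+\mu_2$, $-\mu_1-2\mu_2$, $4\mu_1+3\mu_4$ and $-4\mu_2-3\mu_3$.

Use a prime for differentiation in $t=\tau/4$, and set

$$p=J\mu,\qquad J=4\sqrt2\operatorname{diag}\big(1,-1,\tfrac32,-\tfrac32\big),\qquad q=(Q_B,Q_A,Q_{-B},Q_{-A}).$$

With $k=9/4$, direct multiplication gives

$$\Delta:=-J\Phi\Phi^\top J^{-1}=\begin{pmatrix}-2&1&0&1\\1&-2&1&0\\0&k&-k&0\\k&0&0&-k\end{pmatrix}.$$

This is the Laplacian $(\Delta p)_i=c_i\sum_{j\sim i}(p_j-p_i)$ of the path $4\sim1\sim2\sim3$, with rates $c=(1,1,k,k)$. System (1) becomes

$$p_i'=(\Delta p)_i-c_iq_ip_i,\qquad q_i'=p_iq_i.\tag{2}$$

Write the differences along the three edges as

$$a=p_3-p_2=2\sqrt2\,\ell_A,\qquad b=p_4-p_1=2\sqrt2\,\ell_B,\qquad d=p_1-p_2.$$

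The secondary margins are positive multiples of

$$2p_1-p_2,\qquad 2p_2-p_1,\qquad 2p_1-p_4,\qquad 2p_2-p_3.\tag{3}$$

These margins decide stationarity. The cohort with charge $q_i$ is active only at $x_i$. It is stationary when $\mu_i\phi_i+\sum_j\theta_j\mu_j\phi_j$ is parallel to its direction for some $\theta_j\in[0,1]$, where $j$ runs over the two points on its kink. Both $\phi_1-\frac12\phi_2-\frac23\phi_4$ and $\phi_3-\frac34\phi_2$ are parallel to $u_B$. These relations and their mirror images give the coefficients

$$B:\Big(\frac{p_1}{2p_2},\frac{p_1}{p_4}\Big),\quad A:\Big(\frac{p_2}{2p_1},\frac{p_2}{p_3}\Big),\quad -B:\Big(\frac{p_3}{2p_2},0\Big),\quad -A:\Big(\frac{p_4}{2p_1},0\Big).\tag{4}$$

### 2.2 Why a logarithmic derivative removes the charges

Define $\nu_i=(\log(q_i/p_i))'=p_i-p_i'/p_i$.

**Lemma 1** (Maximum principle)**.** *A solution of (2) with positive initial coordinates exists for all $t\ge0$ and stays positive and bounded. Moreover,*

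$$\nu_i'=c_i\sum_{j\sim i}\Big[\frac{p_j}{p_i}(\nu_j-\nu_i)-\frac{(p_j-p_i)^2}{p_i}\Big],\tag{5}$$

*and $\max_i\nu_i$ never exceeds its initial value.*

The charges are absent from (5) because whatever $p_i$ loses by absorption is gained by $c_iq_i$. Appendix A gives the proof.

## 3 AN ELEMENTARY PROOF OF THE FAILURE OF RETENTION

### 3.1 The entrance family and its initial order

Let $S=\sum_CQ_C$ and $(r_A,r_{-A},r_B)=(Q_A,Q_{-A},Q_B)/Q_{-B}$. Set

$$\lambda^*=(3,-3,2,-2),\quad \mu_\star=\tfrac5{104}\lambda^*,\quad g=\tfrac{15\sqrt2}{26}=0.81589\ldots,\quad LQ=-(gI+\Phi\Phi^\top)^{-1}D(Q)\mu_\star.$$

These are the $\mu_\star$ and $L$ of Anonymous (2027), whose growth rate $\gamma$ is $g/4$. An *entrance state* satisfies

$$S=10^{-4},\qquad (r_A,r_{-A},r_B)\in\mathcal B=[5.9,6.2]\times[0.95,1.05]^2,$$

$$\mu=\mu_\star+LQ+R,\qquad \|R\|_2\le0.262\,S^2.$$

The original theorem also assumes $r_A\le473/80$ and $\lambda^{*\top}R=0$. We need neither restriction.

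Put $\Gamma=q_2-kq_3$ and $g_i=p_i(0)+c_iq_i(0)$.

**Lemma 2** (Entrance estimates)**.** *At every entrance state, all $p_i$ and $g_i$ lie in $(0.815,0.816)$, and*

$$p_2<p_3<p_1<p_4<(1+\Gamma)p_2,\qquad |\nu_i-g|<2\times10^{-7},\qquad \frac{p_4}{p_1}-1>4\times10^{-7}.$$

The proof, in Appendix A, amounts to solving three linear equations.

### 3.2 The same contact exits first throughout the family

**Theorem 3** (First exit at $B$)**.** Assumptions. *Let $(Q,\mu)$ solve (1) from an entrance state.* Conclusion. *(i) The margin $\ell_B$ is initially positive and has a first zero at a finite time $\tau_*$. (ii) The four charges, the four secondary margins and $\ell_A$ are strictly positive on all of $[0,\tau_*]$. (iii) The crossing is transversal: $\dot\ell_B(\tau_*)<0$. Thus $B$ is the unique first cohort to lose stationarity, and it does so with positive charge. Over the whole family, $\tau_*$ is bounded, while $-\dot\ell_B(\tau_*)$ and the exit values of the nine quantities in (ii) are bounded away from zero.*

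The nine quantities in (ii) are those monitored in the original theorem. That theorem allows $\ell_A$ to touch zero where the field points inward, whereas (ii) excludes any such contact.

Let $T\in(0,\infty]$ be the first zero of $b$ in the time $t$. The proof has three steps.

**Lemma 4** (The order persists)**.** *At every finite $t\le T$,*

$$p_2<p_3<p_1\le p_4<(1+\Gamma)p_2<2p_2.$$

Integrating (2) gives enough control of the charges to show that the flow points inward on each competing face of this region (Appendix B).

**Lemma 5** (The exit occurs)**.** $T<\infty$.

Otherwise $p_4$ would remain the largest coordinate while decaying faster than a weighted geometric mean of all four (Appendix C).

**Lemma 6** (The exit is transversal)**.** $b'(T)<0$.

Two barriers built from (5) show that $b'(T)=0$ would make $T$ a strict local maximum of $b$. This is impossible at a first zero (Appendix D).

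**Proof of Theorem 3.** Lemmas 2 and 5 give (i), with $\tau_*=4T$. The charges are positive by Lemma 1. Lemma 4 gives $a>0$ and places every $p_i$ in $[p_2,2p_2)$, so the margins (3) are positive. This proves (ii), and Lemma 6 gives (iii). In (4), the coefficient $p_1/p_4$ therefore crosses $1$ at $T$, while every other nonzero coefficient stays in $(0,1)$ through that time.

A transversal first zero depends continuously on the initial state. The entrance family is compact, so the uniform bounds follow. □

## 4 IMPLICATIONS FOR RETENTION ARGUMENTS

In these coordinates, retention is a question about order. Contact $B$ holds while the residual profile $p$ has its maximum at the end vertex $4$. Absorption at that vertex eventually becomes too strong for the maximum to stay there. Contact $A$ survives because the minimum stays at the interior vertex $2$, which carries the largest charge.

Like the original theorem, this result is conditional on the entrance family. It does not address entry from random initialisation or persistence to interpolation.

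## 5 RELATED WORK

**The retention gap.** The construction, reduced system, entrance family and first-exit statement are due to Anonymous (2027). That paper also records the conservation law used in Lemma 1 and reports floating-point evidence for the same first event on all of $\mathcal B$.

**Training dynamics.** Writing weights as exponentials of integrated residuals is standard for diagonal linear networks (Woodworth et al., 2020). Berthier (2022) studies those networks as Lotka–Volterra systems. Appendix B uses the same representation for the charges.

**Maximum principles.** Applying a maximum principle to logarithmic derivatives of a positive heat solution is the method of Li & Yau (1986). Graph versions appear in Bauer et al. (2013) and Dier et al. (2017). The test function in Appendix C is an instance of the variational description of principal eigenvalues (Donsker & Varadhan, 1975). Checking the field at a first boundary contact is the classical invariance argument behind barrier certificates (Prajna & Jadbabaie, 2004). We borrow these ideas and prove each inequality directly.

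## 6 CONCLUSION

The first exit in the four-cohort system follows from diffusion on a path. Preservation of order identifies the contact, decay rates force the event, and an equation for logarithmic derivatives excludes tangency. None of these steps requires an approximate trajectory.

## A POSITIVITY AND THE ENTRANCE FAMILY

**Proof of Lemma 1.** Suppose $z'\ge N(t)z$ coordinatewise, where $N$ is continuous with nonnegative off-diagonal entries. If $z(0)>0$, then $z$ stays positive, because $z_i'\ge N_{ii}z_i$ up to any first zero. This applies to $p$ and to $q$. By (2),

$$(p_i+c_iq_i)'=c_i\sum_{j\sim i}(p_j-p_i).\tag{6}$$

Hence $\sum_i(p_i/c_i+q_i)$ is conserved, and the solution is bounded and global.

Next, $\nu_i=p_i+c_iq_i-c_i\sum_{j\sim i}(p_j/p_i-1)$. Differentiating with (6) and

$$(p_j/p_i)'=(p_j/p_i)(p_j-p_i-\nu_j+\nu_i)$$

gives (5). For any $K>\max_i\nu_i(0)$, the positivity argument now applies to $z_i=K-\nu_i$. □

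**Proof of Lemma 2.** All quantities are evaluated at $t=0$. Since $J\mu_\star=g\mathbf 1$, the entrance condition gives

$$p_i=g-gw_i+e_i,\qquad gw_i-(\Delta w)_i=c_iq_i,\qquad |e_i|\le6\sqrt2\,\|R\|_2<2.3S^2,\tag{7}$$

where $e=JR$ and the middle equation defines $w$. Evaluating that equation at the smallest and largest coordinates of $w$ gives

$$0\le gw_i\le\max_jc_jq_j=q_2<0.7S.$$

Thus $p_i$ and $g_i$ are within $0.71S$ of $g$, and lie in $(0.815,0.816)$. Substitution of (7) into (2) yields

$$p_i(\nu_i-g)=(p_i-g)(c_iq_i-gw_i)+p_ie_i-(\Delta e)_i.$$

The right side has modulus at most $(1+2.3+4.5\cdot2.3)S^2<14S^2$. Hence $|\nu_i-g|<20S^2=2\times10^{-7}$.

For the order, put $(a_0,b_0,d_0)=(w_2-w_3,\,w_1-w_4,\,w_2-w_1)/q_3$ and $M=g+13/4$. Subtracting the equations for $w$ at adjacent vertices gives

$$Ma_0=r_A-k-d_0,\qquad Mb_0=d_0+r_B-kr_{-A},\qquad (g+2)d_0=r_A-r_B+b_0-a_0.$$

Therefore

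$$d_0=\frac{(M-1)(r_A-r_B)+k(1-r_{-A})}{M(g+2)-2}.$$

Here $M=4.065\ldots$ and the denominator is $9.449\ldots$. The coefficient of $r_A-r_B$ lies in $(0.324,0.325)$, and the other term has modulus below $0.012$. In particular,

$$Mb_0>0.324\cdot5.9+0.676\cdot0.95-0.012-2.25\cdot1.05>0.179.$$

The same formulas give

$$1.55<d_0<1.72,\qquad 0.47<a_0<0.6,\qquad 0.044<b_0<0.16.$$

Since $S\le9.3q_3$, the error $e$ changes any difference $p_i-p_j$ by less than $4.6S^2<0.0043q_3$. It follows that $0<a<d$, that $b>0.031q_3$, and that $(p_4-p_2)/p_2<2q_3<\Gamma$. Finally, $b/p_1>0.031S/(9.3\cdot0.816)>4\times10^{-7}$. □

## B PRESERVATION OF THE ORDER

**Identities.** Write $\alpha=p_3/p_2$, $\beta=p_4/p_1$ and $\rho=p_1/p_2$. Then (2) reads

$$\begin{aligned}(\log p_1)'&=1/\rho+\beta-2-q_1,&\qquad(\log p_3)'&=k(1/\alpha-1-q_3),\\(\log p_2)'&=\rho+\alpha-2-q_2,&(\log p_4)'&=k(1/\beta-1-q_4).\end{aligned}\tag{8}$$

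Let $\bar a,\bar b,\bar d$ be the integrals of $a,b,d$ from $0$ to $t$. Integrating (6) and $(\log q_i)'=p_i$ gives

$$\begin{aligned}p_1+q_1&=g_1+\bar b-\bar d,&\qquad p_3+kq_3&=g_3-k\bar a,\\p_2+q_2&=g_2+\bar a+\bar d,&p_4+kq_4&=g_4-k\bar b,\end{aligned}\tag{9}$$

$$q_1:q_2:q_3:q_4=r_Be^{\bar d}:r_A:e^{\bar a}:r_{-A}e^{\bar d+\bar b}.\tag{10}$$

**Charge bounds.** Suppose that $p_2\le p_3\le p_1\le p_4\le(1+\Gamma)p_2$ on $[0,t]$. We claim that at time $t$,

$$q_1<kq_3,\qquad \Gamma<1,\qquad k(q_3-q_4)<\tfrac12p_2\Gamma.\tag{11}$$

The order gives $0\le\bar a\le\bar d$ and $\bar b\ge0$. By (9), both $\bar a$ and $q_4$ are below $0.816/k<0.363$, so $e^{\bar a}<1.44$. Then (10) gives

$$1.75q_3<\Gamma<4q_3,\qquad q_4\ge0.95q_3,\qquad q_1\le\tfrac{21}{19}q_4<0.41,\qquad \Gamma e^{\bar d}\le\tfrac{3.95}{0.95}q_4<1.51.\tag{12}$$

*First inequality.* By (9), $\Gamma=g_2-g_3+a+\bar d+\frac{13}4\bar a>\bar d-0.001$. If $\bar d\ge3/4$, then $\Gamma e^{\bar d}>0.749\cdot2.1>1.51$, contrary to (12). Hence $q_1/q_3\le1.05e^{3/4}<k$.

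*Second inequality.* If $\Gamma\ge1$, then (12) gives $\bar d<0.51$ and $q_3>1/4$. Thus $q_2+q_3=\Gamma+\frac{13}4q_3>1.8$. But (9) gives $q_2+q_3<g_2+g_3/k+\bar d<1.7$.

*Third inequality.* If it fails, then $q_4<q_3$ and $\frac12p_2\cdot1.75q_3\le0.05kq_3$. So $p_2<0.13$, and every $p_i$ lies in $[p_2,2p_2]$. From (10) and (9), respectively,

$$\bar d+\bar b-\bar a<\log\tfrac{20}{19}<0.053,\qquad \bar a-\bar b<\frac{p_4-p_3+0.001}{k}<0.059.$$

Adding gives $\bar d<0.112$, so $p_1+q_1>0.7$ by (9). This contradicts $p_1+q_1<0.26+0.41$, and (11) follows.

**Proof of Lemma 4.** The inequalities $\beta\rho<1+\Gamma$ and $1<\alpha<\rho$ hold initially by Lemma 2. Suppose one of them first fails at a finite time $t\le T$. At that time $\beta\ge1$ and (11) holds. We show that the corresponding gap has positive derivative, which is impossible at its first zero.

*The face $\beta\rho=1+\Gamma$.* Since $\beta\rho<2<k$, we have $k(1-1/\beta)\ge\beta\rho-\rho=1+\Gamma-\rho$. By (8),

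$$(\log\beta\rho)'=(\log p_4)'-(\log p_2)'\le k(q_3-q_4)-(\alpha-1).$$

Also $p_2\le p_3<1$ and $kq_3<1$ by (9), so

$$(\log(1+\Gamma))'=\frac{p_2\Gamma-kq_3p_2(\alpha-1)}{1+\Gamma}\ge\tfrac12p_2\Gamma-(\alpha-1).$$

By (11), the latter derivative is strictly larger. This face is excluded, so $\rho\le\beta\rho<1+\Gamma$ at time $t$.

*The face $\alpha=1$.* Here (8) gives $(\log\alpha)'=1+\Gamma-\rho>0$.

*The face $\alpha=\rho$.* Here (8) and (11) give

$$(\log(\rho/\alpha))'=(k-1)(1-1/\rho)+(\beta-1)+kq_3-q_1>0.$$

All three inequalities therefore persist through $T$, and (11) supplies $\Gamma<1$. □

## C FINITENESS OF THE EXIT TIME

**Proof of Lemma 5.** Suppose $T=\infty$. Each $q_i$ increases to a finite limit $q_i^\infty$, so $\int_0^\infty p_i\,dt<\infty$. Hence $\bar a,\bar b,\bar d$ converge. By (9), each $p_i$ converges too, and integrability forces its limit to be zero. Put $m=q_1^\infty+q_4^\infty$ and $n=q_2^\infty+q_3^\infty$. Equations (9) and (12) give

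$$m+\bar d(\infty)\in(1.177,1.179),\qquad n-\bar d(\infty)\in(1.177,1.179),\qquad m\le\tfrac{40}{19}q_4^\infty.\tag{13}$$

Consider

$$\Psi=9\log p_1+4\log p_2+\tfrac{16}9\log p_3+4\log p_4.$$

By (8) and the arithmetic–geometric mean inequality,

$$\begin{aligned}\Psi'&=9(\beta+1/\beta)+4(\alpha+1/\alpha)+(9/\rho+4\rho)-39-9(q_1+q_4)-4(q_2+q_3)\\&\ge-1-9m-4n.\end{aligned}$$

On the other hand, $p_4$ is the largest coordinate by Lemma 4. Thus $\Psi\le\frac{169}9\log p_4$, and $(\log p_4)'\le-kq_4$ by (8). Comparing the two resulting bounds on $\Psi(t)/t$ as $t\to\infty$ gives

$$\tfrac{169}4q_4^\infty\le1+4(m+n)+5m<10.44+\tfrac{200}{19}q_4^\infty.$$

Hence $q_4^\infty<0.33$. Now (13) gives, in turn, $m<0.695$, $\bar d(\infty)>0.48$ and $n>1.65$. But (10), with $e^{\bar a}<1.44$ and $e^{0.48}>1.61$, gives

$$n\le\frac{6.2+1.44}{0.95\cdot1.61}\cdot0.33<1.65,$$

a contradiction. □

## D TRANSVERSALITY OF THE EXIT

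**Proof of Lemma 6.** We work on $[0,T]$, where $\beta\ge1$ and $1<\alpha<\rho<1+\Gamma$. Lemmas 1 and 2 give $\nu_i<0.816$.

**Two preliminary bounds.** By (10), $kq_3>q_2/3$. Hence (9) gives $p_2+kq_3>(p_2+q_2)/3>0.27$. By (8),

$$0.816>\nu_3=p_3+kq_3+k-k/\alpha>0.27+k-k/\alpha.$$

So $k/\alpha>1.7$, and in particular $\alpha<4/3$. Using $\rho<1+\Gamma$,

$$\nu_2=p_2+q_2+2-\rho-\alpha>p_2+kq_3+1-\alpha>-0.07.$$

Since $k/\alpha-1/\rho>(k-1)/\alpha>15/16$, we obtain

$$k/\alpha>1.7,\qquad \nu_3-\nu_2<0.9<k/\alpha-1/\rho.\tag{14}$$

**The barriers.** Define

$$h=p_2(\rho-1)^2>0,\qquad \hat\nu=\nu_1+\beta-1=p_1+q_1+1-1/\rho,$$

$$U=\hat\nu-\nu_2+h,\qquad V=\hat\nu-\nu_3+2h.$$

Initially $\beta-1>4\times10^{-7}>|\nu_i-\nu_j|$ by Lemma 2, so $U,V>0$. We show that both stay positive on $[0,T]$.

Since $d+h=\rho d$, the definition of $\nu$ gives

$$\rho'/\rho=d-\nu_1+\nu_2=\rho d-U+(\beta-1)\ge\rho d-U.\tag{15}$$

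Consequently,

$$\hat\nu'=b-d+\rho'/\rho^2\ge-U/\rho,$$

$$h'=(p_2-\nu_2)h+2d\rho'\ge-0.816h+2\rho d(\rho d-U)\ge-0.816h-\tfrac12U^2.$$

Also $\nu_1-\nu_2\le U-h$ and $\nu_3-\nu_2=U-V+h$, so (5) gives

$$\nu_2'\le\rho(U-h)+\alpha(U-V+h)-h,\qquad \nu_3'\le-\frac k\alpha(U-V+h).$$

If $U=0$ and $V\ge0$, these four estimates yield

$$U'\ge(\rho-\alpha+1-0.816)h>0.$$

If $V=0$ and $U\ge0$, then $U<\nu_3-\nu_2$, and together with (14) they yield

$$V'\ge\Big(\frac k\alpha-\frac1\rho-U\Big)U+\Big(\frac k\alpha-1.632\Big)h>0.$$

Neither function can therefore be the first to vanish. In particular, $U(T)>0$.

**The event.** At $T$ we have $\beta=1$ and $\beta'\le0$. By (8),

$$(\log\beta)'=k(1/\beta-1)-(\beta-1)+(1-1/\rho)+q_1-kq_4.\tag{16}$$

Suppose $\beta'(T)=0$. Then $kq_4-q_1=1-1/\rho=d/p_1$ at $T$. Differentiate (16), and use $p_4=p_1$ and (15), which is an equality at $T$:

$$(\log\beta)''(T)=\frac{\rho'}{\rho^2}-p_1(kq_4-q_1)=\Big(d-\frac U\rho\Big)-d=-\frac U\rho<0.$$

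Thus $\beta<1$ just before $T$, contrary to the definition of $T$. Hence $b'(T)=p_1(T)\beta'(T)<0$. □

## E RESULTS AND EVIDENCE

| Status | Claim |
|---|---|
| Proved by hand | Every conclusion of Theorem 4 of Anonymous (2027), including positivity of $\ell_A$ and $\ell_B$ at entrance. |
| Strengthened | The ratios range over all of $\mathcal B$, the condition $\lambda^{*\top}R=0$ is unnecessary, and $\ell_A>0$ through the exit. |
| Not rederived | The decimal bounds in Table 1 of that paper, which are outside its theorem statement. Our uniform bounds come from compactness and are not explicit. |
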